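# The butterfly effect in regularized learning under uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how quickly two runs of the stochastic "follow-the-regularized-leader" (FTRL) dynamics separate when they start close together and receive the same payoff shocks. We answer this for nondegenerate additive noise. In *every* finite game without payoff ties, the logarithm of the sensitivity to initial conditions is comparable to the players' total observed regret, up to an error $O(\log t)$. In generic harmonic games, and in generic two-player zero-sum games without a pure equilibrium, we deduce that (*a*) the sensitivity grows as $\exp(\Theta(\sqrt t))$ at any noise level, even if the noiseless dynamics are periodic; and (*b*) for the entropic and Tsallis regularizers, an initial error $\varepsilon$ reaches a fixed size after a time of order $\log^2(1/\varepsilon)$. The lower bound is a Furstenberg-type theorem that needs no stationary distribution.

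## 1. Introduction

A model of learning can be used for prediction only while small errors in its initial state stay small. For the continuous-time FTRL dynamics, this depends strongly on the game. In Matching Pennies the orbits are periodic and errors grow at most linearly. In variants of Rock-Paper-Scissors, Sato, Akiyama and Farmer [19] found numerically that errors can grow exponentially.

Cauvin, Legacci and Mertikopoulos [6], building on [5, 16], studied FTRL when payoffs are observed with noise. They showed that noise draws the players toward pure strategies. In harmonic games, it does so through an Itô correction that steadily raises an energy which the noiseless dynamics conserve. These results, like the related ones in [1, 8, 15], describe one trajectory at a time. They do not say what can be predicted by an observer who sees every shock but knows the initial scores only approximately. This raises the question:

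> *Does uncertainty make learning more sensitive to its initial state, or less?*

Both answers are plausible. Near a pure profile the players barely react to each other, so errors are frozen. On the other hand, each change of action passes one player's error on to the others, multiplied by a random factor.

**Contributions and related work.** We show that the Itô correction of [6] decides the outcome. Its accumulated value is, up to a bounded term, the players' regret on the payoffs they observe. Our main result, Theorem 1, can then be stated informally as follows:

> *In any game without ties, sensitivity is exponential in regret.*

In harmonic and zero-sum games this yields a single growth law (Theorems 2 and 3), whether the noiseless dynamics are periodic or chaotic:

> *Errors grow as $\exp(\Theta(\sqrt t))$, so $k$ digits of precision last for a time of order $k^2$.*

The closest results in game theory are those of Cheung and Piliouras [7]. They showed that discrete-time learning in zero-sum games expands volume in score space, at an exponential rate while play stays well mixed. That expansion is caused by the step size. The dynamics studied here preserve volume exactly, and our estimates persist after play has approached the boundary.

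That randomness creates expansion goes back to Furstenberg [10]. Versions for stochastic flows [2, 4], including perturbed Hamiltonian systems [3], work with a stationary distribution, and our score process has none. The non-stationary theorems of [12, 13] ask for uniform nondegeneracy of the successive random factors, whereas ours are close to the identity for longer and longer stretches. Stretched-exponential instability is known for intermittent maps under the name *sporadicity* [11]. We know of no earlier result of this kind for stochastic FTRL.

Our proof borrows the $L^2$ approach to Furstenberg's theorem [21, 12], the modified energies of hypocoercivity [20], Nash's heat kernel bound [18], and an idea of Yomdin [22]. The new ingredient is an ordinal potential indexed by flags, which exists in every game without ties.

## 2. Preliminaries

**2.1. Finite games.** There are $N\ge2$ players. Player $i$ has a finite set $\mathcal A_i$ of at least two actions and a payoff function $u_i$, extended multilinearly to $\mathcal X=\prod_i\Delta(\mathcal A_i)$. We identify pure profiles with vertices of $\mathcal X$. The payoff field $v_{i\alpha}(x)=u_i(\alpha;x_{-i})$ takes values in $\mathcal Y=\prod_i\mathbb R^{\mathcal A_i}$.

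The game is *tie-free* if no player is indifferent between two actions against a pure profile of the others. Almost every game is tie-free, and so are Matching Pennies and Rock-Paper-Scissors.

**2.2. Harmonic and zero-sum games.** A game is *harmonic* [6, 14] if there are weights $m_i>0$ and a fully mixed $q\in\mathcal X$ such that
$$\sum_i m_i\langle v_i(x),x_i-q_i\rangle=0\qquad\text{for all }x\in\mathcal X. \tag{1}$$
If $q$ is an equilibrium of a two-player zero-sum game, the left side of (1) is nonpositive for $m_1=m_2=1$.

For fixed $(m,q)$, harmonic games form a vector space, and almost all of them are tie-free. Indeed, each tie is a linear condition. It fails for a harmonic game with $m_iu_i=-m_ju_j=\ell_i(x_i)\ell_j(x_j)$ and all other payoffs zero, where $\ell_i,\ell_j$ are suitable linear forms vanishing at $q_i,q_j$.

**2.3. Regularized learning.** Player $i$ turns a score vector $y_i$ into the mixed strategy
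$$Q_i(y_i)=\arg\max_{x_i\in\Delta(\mathcal A_i)}\{\langle y_i,x_i\rangle-h_i(x_i)\},\qquad h_i(x_i)=\sum_\alpha\theta_i(x_{i\alpha}).$$
The value of this maximum is $h_i^*(y_i)$, and $Q_i=\nabla h_i^*$. We work with the bounded kernels of [6]: $\theta_i$ is continuous on $[0,1]$ and smooth on $(0,1]$, with $\theta_i'(0^+)=-\infty$, $\theta_i''>0$ and $\theta_i'''\le0$. We write $\phi_i=(\theta_i')^{-1}$.

**Example 1.** The entropic kernel $\theta(x)=x\log x$ gives exponential weights. The Tsallis kernels $\theta(x)=-x^\rho$, $0<\rho<1$, are also admissible.

## 3. The stochastic FTRL flow

**3.1. Learning under common shocks.** We consider the dynamics
$$dY=v(X)\,dt+\sigma\,dW,\qquad X=Q(Y), \tag{S-FTRL}$$
where $W$ is a standard Brownian motion and $\sigma$ is a constant matrix with $\Sigma=\sigma\sigma^\top\succ0$. The shocks may be correlated across actions and players. The model of [6] also lets $\sigma$ depend on $X$. We do not, so that two runs driven by the same $W$ receive identical shocks.

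Only score differences affect play. Let $\Pi$ be the orthogonal projection onto $\mathcal Z=\{z\in\mathcal Y:\sum_\alpha z_{i\alpha}=0\text{ for all }i\}$, and let $d=\dim\mathcal Z$. Then $Z=\Pi Y$ satisfies
$$dZ=b(Z)\,dt+\Pi\sigma\,dW,\qquad b=\Pi\, v\circ Q,\qquad X=Q(Z).$$
The covariance $a=\Pi\Sigma\Pi$ is positive definite on $\mathcal Z$. Since $b_i$ does not depend on $z_i$, we have $\operatorname{div}b=0$, as in the deterministic analysis of [9].

**3.2. Sensitivity and regret.** Let $Z^z(t)$ be the solution started at $z$, with the same $W$ for all $z$. The *sensitivity* of the dynamics is the operator norm of $J(t)=\partial Z^z(t)/\partial z$, which solves
$$\dot J=\nabla b(Z(t))\,J,\qquad J(0)=\mathrm{Id}.$$
As $\operatorname{div}b=0$, we have $\det J(t)=1$ and hence $\|J(t)\|\ge1$.

The players' total *observed regret* and the accumulated *Itô correction* are
$$\mathrm{Reg}(t)=\sum_i\max_\alpha\,[Y_{i\alpha}(t)-Y_{i\alpha}(0)]-\int_0^t\langle X,dY\rangle,\qquad I(t)=\frac12\int_0^t\operatorname{tr}\big(\Sigma\,\nabla Q(Y(s))\big)\,ds.$$
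Up to the weights $m_i$, the term $I(t)$ is the one that drives the energy in [6, Theorem 4].

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the game, the kernels, $\sigma$ and $Y(0)$.

**Proposition 1.** *In any finite game, $|\mathrm{Reg}(t)-I(t)|\le C$ and $\log\|J(t)^{\pm1}\|\le CI(t)$ for all $t\geq 0$.*

This is elementary and is proved in Appendix A. The substance of the paper is the reverse inequality.

## 4. Analysis and results

We use two assumptions.

**Assumption 1.** The game is tie-free.

**Assumption 2.** For each $i$ and $k\ge1$, we have $|\phi_i^{(k)}(\theta_i'(1)-s)|\le C_k/(1+s^2)$ for all $s\ge0$.

The second is needed only for Theorem 3. It holds for all the kernels of Example 1.

**4.1. Regret as a measure of chaos.** Our main result says that the upper bound of Proposition 1 has the right order.

**Theorem 1.** *Suppose Assumption 1 holds, and let $p=d(d-1)/2$. Then*
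$$\mathbb E\big[e^{cI(t)}\,\|J(t)\|^{-p}\big]\le C\,t^{d/2}\qquad\text{for all }t\ge1.$$
*Consequently, with probability $1$, for all large $t$,*
$$c\,I(t)-C\log t\;\le\;\log\|J(t)\|\;\le\;C\,I(t). \tag{2}$$

Assumption 1 cannot simply be dropped: in the zero game $J(t)=\mathrm{Id}$, while the regret has order $\sqrt t$.

The instability is also visible in the strategies. Since $\partial_zX=\nabla Q\,J$ and $\dot J=\Pi\,\nabla v\,\partial_zX$, we have
$$\frac{\|J(t)\|-1}{Ct}\le\max_{s\le t}\|\partial_zX(s)\|\le Ce^{CI(t)}.$$

**Corollary 1.** *Under Assumption 1, the quantity $\log\max_{s\le t}\|\partial_zX(s)\|$ also satisfies (2), up to an additive $O(\log t)$.*

The proof of Theorem 1 divides score space into *chambers*, in each of which every player ranks their actions in a fixed order. Deep inside a chamber, $J$ barely moves. Crossing a wall between chambers multiplies $J$ by a shear of random size.

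Such shears could avoid producing growth by preserving a common flag of subspaces. We show that, for any given flag, the walls whose shears preserve it cannot be crossed in a cycle in the direction of the drift. Each flag therefore carries an ordinal potential on the chambers. We glue these potentials into a bounded weight and use it in an $L^2$ estimate. The details are in Appendices B and C.

**4.2. The absence of exponential growth.** The instability of Theorem 1 cannot be detected by Lyapunov exponents.

**Proposition 2.** *In any finite game, with probability $1$, $\log\|J(t)^{\pm1}\|\le C\sqrt{t\log t}$ for all large $t$. In particular, all Lyapunov exponents of the flow $Z^z(t)$ are zero.*

## 5. Consequences for harmonic and zero-sum games

We now determine the growth rate in two classes of games where the players keep changing actions.

**Theorem 2.** *Suppose Assumption 1 holds. Suppose also that the game is harmonic, or that it is a two-player zero-sum game whose equilibrium is unique and not pure. Then:*

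1. *$c\sqrt t\le\mathbb E\log\|J(t)\|\le C\sqrt t$ for all large $t$.*
2. *For all $R\ge1$, $\ \limsup_{t\to\infty}\mathbb P\big(t^{-1/2}\log\|J(t)\|\notin[1/R,R]\big)\le C/R$.*
3. *With probability $1$, $\ \sqrt t/\log^2t\le\log\|J(t)\|\le C\sqrt{t\log t}$ for all large $t$.*

*If instead a tie-free two-player zero-sum game has a unique equilibrium and it is pure, then $J(t)$ is bounded with probability $1$.*

Thus noise raises the sensitivity of Matching Pennies from linear to stretched exponential. By Proposition 2, it also removes any exponential instability of the noiseless dynamics.

Theorem 2 concerns infinitesimal errors. For errors of finite size, fix a tolerance $\delta\in(0,1]$ and define, for $\varepsilon<\delta$, the *prediction horizon*
$$\tau_\varepsilon=\inf\{t\ge0:\ |Z^{z'}(t)-Z^z(t)|\ge\delta\text{ for some }z'\text{ with }|z'-z|\le\varepsilon\}.$$

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and the game is harmonic, or two-player zero-sum with a unique equilibrium that is not pure. Then, for every sufficiently small $\delta$ and all $R\ge1$,*
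$$\limsup_{\varepsilon\to0}\ \mathbb P\Big(\frac{\tau_\varepsilon}{\log^2(1/\varepsilon)}\notin[1/R,R]\Big)\le\frac C{\sqrt R}.$$

This does not follow from Theorem 2 alone, because a flow can have large derivatives while folding a ball into a small set. An interpolation argument rules this out. Both theorems are proved in Appendix D.

## 6. Concluding remarks

The Itô correction that pushes play toward the boundary in [6] also sets the rate at which play becomes unpredictable. Several questions remain open. The error term in (2) makes the lower bound uninformative when regret grows only logarithmically. We have not treated harmonic games with ties, nor identified a limit law for $t^{-1/2}\log\|J(t)\|$. Finally, with state-dependent noise the flow need not preserve volume, and our argument does not cover that case.

## Appendix A. Mirror maps, chambers, and walls

Let $\mathcal P\subset\mathcal Z$ contain one vector $n=e_{i\beta}-e_{i\alpha}$ for each player $i$ and each unordered pair of distinct actions $\alpha,\beta\in\mathcal A_i$. Then $|n|^2=2$. Any two distinct $n,n'\in\mathcal P$ are linearly independent and satisfy $|\langle n,n'\rangle|\le1$. Define
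$$w(z)=\sum_{n\in\mathcal P}\frac1{1+\langle n,z\rangle^2},\qquad A(t)=\int_0^tw(Z(s))\,ds.$$
The function $w$ and all its derivatives are bounded, and $w(z+u)\le Cw(z)$ for $|u|\le1$.

**Lemma A.1.** *We have $\|\nabla Q\|+\|\nabla b\|\le Cw$, and $\nabla b$ is uniformly continuous. Under Assumption 2, $\|\nabla^kb\|\le C_kw$ for all $k\ge1$.*

*Proof.* Fix a player and drop the index. Optimality gives $x_\alpha=\phi(y_\alpha-\nu(y))$ for a multiplier $\nu$. Put $g_\alpha=1/\theta''(x_\alpha)=\phi'(y_\alpha-\nu)$ and $G=\sum_\alpha g_\alpha$. Some $x_\alpha$ is at least $1/|\mathcal A|$, so $G\ge c$. Differentiating,
$$\nabla Q=\operatorname{diag}(g)-\frac{gg^\top}G=\sum_{\{\alpha,\beta\}}\frac{g_\alpha g_\beta}G\,(e_\beta-e_\alpha)(e_\beta-e_\alpha)^\top. \tag{A.1}$$
The function $s\mapsto\phi'(\theta'(1)-s)$ is nonincreasing on $[0,\infty)$, and
$$\int_0^\infty s\,\phi'(\theta'(1)-s)\,ds=\int_0^1(\theta'(1)-\theta'(x))\,dx<\infty.$$
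It is therefore at most $C/(1+s^2)$. If the score of $\beta$ trails another score by $s\ge0$, then $\theta'(x_\beta)\le\theta'(1)-s$, so
$$g_\beta\le C/(1+s^2),\qquad x_\beta\le\phi(\theta'(1)-s)\xrightarrow[s\to\infty]{}0. \tag{A.2}$$
Since $g_\alpha g_\beta/G\le\min(g_\alpha,g_\beta)$, the first claim follows. By (A.1), $\nabla b(z)$ is a continuous function of $Q(z)$ on the compact set $\mathcal X$. As $Q$ is Lipschitz, $\nabla b$ is uniformly continuous.

Under Assumption 2, implicit differentiation and $G\ge c$ show that all derivatives of $\nu$ of positive order are bounded. Fix an action with the top score. Any other action $\beta$ trails it by some $s\geq 0$, so $\|\nabla^kQ_\beta\|\le C_k/(1+s^2)\le C_kw$. The top action is handled by $\sum_\alpha Q_\alpha=1$. The chain rule gives the bound for $b$. ∎

*Proof of Proposition 1.* Itô's formula gives
$$\sum_i[h_i^*(Y_i(t))-h_i^*(Y_i(0))]=\int_0^t\langle X,dY\rangle+I(t).$$
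Since $h_i$ is bounded, $|h_i^*(y_i)-\max_\alpha y_{i\alpha}|\le C$, which proves the first claim. Since $\nabla Q\succeq0$ and $\Sigma\succ0$, we have $\|\nabla b\|\le C\operatorname{tr}(\Sigma\nabla Q)$. Grönwall's lemma and Lemma A.1 now give
$$\log\|J(t)^{\pm1}\|\le CI(t),\qquad I(t)\le CA(t).\qquad∎ \tag{A.3}$$

**Chambers and walls.** Suppose Assumption 1 holds. A *chamber* is a connected component of $\mathcal Z\setminus\bigcup_{n\in\mathcal P}n^\perp$. In a chamber $K$, the top-scoring actions form a pure profile $\alpha(K)$. Put $b_K=\Pi v(\alpha(K))$.

The *depth* of a point $z'\in n^\perp$ is $\min_{n'\in\mathcal P\setminus\{n\}}|\langle n',z'\rangle|$. A *wall* $\omega$ is a connected component of the set of points of positive depth in some $n^\perp$.

A wall separates two chambers, which differ only in the ranking of the player to whom $n$ belongs. Hence $\langle n,b_K\rangle$ is the same for both, and it is nonzero by Assumption 1. Choose $n_\omega=\pm n$ so that this common value
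$$\lambda_\omega=\langle n_\omega,b_K\rangle$$
is positive. Let $K_\omega^\pm$ be the adjacent chamber on which $\pm\langle n_\omega,\cdot\rangle>0$, and set
$$\Delta_\omega=b_{K_\omega^+}-b_{K_\omega^-},\qquad S_\omega=\Delta_\omega n_\omega^\top.$$
Then $\langle n_\omega,\Delta_\omega\rangle=0$, so $S_\omega^2=0$.

A function $r$ has *profile* $r_\omega$ at the wall $\omega$ if $r(z'+sn_\omega/2)\to r_\omega(s)$ as the depth of $z'\in\omega$ tends to infinity. The convergence must be uniform for bounded $s$, and uniform in any additional parameter.

**Lemma A.2.** *At each wall $\omega$, the function $\langle n_\omega,b\rangle$ has profile $\lambda_\omega$, and $\nabla b$ has profile $\pi_\omega'(s)S_\omega$, where $\pi'_\omega$ is a positive probability density on $\mathbb R$.*

*Proof.* Let $n_\omega$ belong to player $i$. Define $\pi_\omega(s)\in(0,1)$ by $\theta_i'(\pi_\omega)-\theta_i'(1-\pi_\omega)=s$. By (A.2), the other players' strategies converge to their top actions, which gives the first claim.

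Suppose the two actions compared by $n_\omega$ have the top score on $\omega$. By (A.1) and (A.2), $Q$ has profile $\alpha(K^-_\omega)+\pi_\omega(s)n_\omega$, and $\nabla Q$ has profile $\pi_\omega'(s)n_\omega n_\omega^\top$. Since $v$ is affine on the edge from $\alpha(K_\omega^-)$ to $\alpha(K_\omega^+)=\alpha(K_\omega^-)+n_\omega$, the second claim follows.

Otherwise, $\nabla Q$ has profile $0$ and $\Delta_\omega=0$, so the claim holds again. ∎

## Appendix B. An energy estimate for the linearized flow

This appendix applies to every finite game.

A *flag* is a chain $F=(F_1\subset\dots\subset F_{d-1})$ of subspaces of $\mathcal Z$ with $\dim F_k=k$. Flags form a compact manifold $\mathbb F$, which we equip with its rotation-invariant probability measure. A matrix $M$ induces a vector field $\xi_M$ on $\mathbb F$, linear in $M$, by
$$\xi_Mf(F)=\tfrac{d}{ds}f(e^{sM}F)\big|_{s=0}.$$

For $\det M=1$, let $j(M,F)$ be the Jacobian of the map $F\mapsto MF$. Then
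$$j(M,F)^{1/2}\ge\|M\|^{-p}. \tag{B.1}$$
To see this, use rotation invariance to assume that $F$ is the standard flag and $M$ is upper triangular, with positive diagonal entries $M_{kk}\le\|M\|$. The tangent space at $F$ is the space of matrices modulo upper triangular ones, and $M$ acts on it by conjugation. Thus
$$j(M,F)=\prod_{k>l}\frac{M_{kk}}{M_{ll}}=\prod_{k=1}^{d-1}(M_{11}\cdots M_{kk})^{-2}\ge\|M\|^{-2p}.$$

On $\mathcal Z\times\mathbb F$, define
$$\mathcal B=b(z)\cdot\nabla_z+\xi_{\nabla b(z)},\qquad \mathcal D=\mathcal B-\tfrac12\operatorname{tr}(a\nabla_z^2).$$
The process $(Z(t),J(t)F)$ is a diffusion with generator $\mathcal B+\frac12\operatorname{tr}(a\nabla_z^2)$.

**Lemma B.1.** *Let $\Phi$ be smooth on $\mathcal Z\times\mathbb F$, with bounded derivatives and $|\Phi|\le1/2$. Let $\kappa\in(0,1]$ and $\mu\ge0$. Suppose that, for all $F\in\mathbb F$ and $f\in H^1(\mathcal Z)$,*
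$$\int\big(3\kappa w-\mathcal D\Phi(\cdot,F)\big)f^2\le\frac12\int\langle\nabla f,a\nabla f\rangle+\mu\int f^2. \tag{B.2}$$
*Then, for all $s>0$, $t\ge0$ and continuous $f_0\ge0$ on $\mathcal Z$,*
$$\mathbb E\Big[e^{\kappa(A(s+t)-A(s))}\,\|J(s+t)J(s)^{-1}\|^{-p}\,f_0(Z(s+t))\Big]\le Cs^{-d/4}e^{\mu t}\|f_0\|_2. \tag{B.3}$$
*Moreover, for $t\ge1$,*
$$\mathbb E\big[e^{\kappa A(t)}\|J(t)\|^{-p}\big]\le Ct^{d/2}e^{\mu t}. \tag{B.4}$$
*Here $C$ does not depend on $\kappa$ or $\mu$. If $\Phi=0$, both bounds also hold without the factors involving $J$.*

*Proof.* *Step 1: Reduction.* For (B.3), we may assume that $f_0\in C_c^\infty$ and that all derivatives of $b$ are bounded. Indeed, mollifications of $b$ are divergence-free, and by Lemma A.1 they converge uniformly together with their first derivatives. They therefore satisfy (B.2) with $\mu+o(1)$. The corresponding $Z$ and $J$ converge pathwise, and Fatou's lemma applies.

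*Step 2: The weighted energy.* Writing $\mathbb E_z$ for the process started at $z$, set
$$f_t(z,F)=\mathbb E_z\big[e^{\kappa A(t)}\,j(J(t),F)^{1/2}f_0(Z(t))\big].$$
This function is smooth, and it and its derivatives decay rapidly in $z$. By Liouville's formula and $\operatorname{div}b=0$,
$$j(J(t),F)=\exp\int_0^t(\operatorname{div}\mathcal B)(Z(s),J(s)F)\,ds.$$
The Feynman–Kac formula then gives
$$\partial_tf=\tfrac12\operatorname{tr}(a\nabla_z^2f)+\mathcal Bf+\tfrac12(\operatorname{div}\mathcal B)f+\kappa wf.$$
Let $\varrho=1+\Phi\in[\frac12,\frac32]$. Multiply by $2\varrho f$ and use $2f\,\mathcal Bf+f^2\operatorname{div}\mathcal B=\operatorname{div}(f^2\mathcal B)$. Integrating by parts on $\mathcal Z\times\mathbb F$ and applying (B.2), we get
$$\frac d{dt}\int\varrho f^2=-\int\varrho\,\langle\nabla_zf,a\nabla_zf\rangle+\int(2\kappa w\varrho-\mathcal D\Phi)f^2\le2\mu\int\varrho f^2.$$
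By (B.1), the function $U(z)=\mathbb E_z[e^{\kappa A(t)}\|J(t)\|^{-p}f_0(Z(t))]$ is at most $f_t(z,F)$ for every $F$. Hence $\|U\|_2\le\sqrt3\,e^{\mu t}\|f_0\|_2$.

If $\Phi=0$, the same computation on $\mathcal Z$ alone gives this bound without the factor $\|J(t)\|^{-p}$.

*Step 3: A fixed starting point.* Let $P_s$ be the semigroup of $Z$. Since $\operatorname{div}b=0$, it contracts $L^1$, and $\frac d{ds}\|P_sf\|_2^2\le-c\|\nabla P_sf\|_2^2$. Nash's inequality [18],
$$\|f\|_2^{2+4/d}\le C\|\nabla f\|_2^2\,\|f\|_1^{4/d},$$
then gives $\|P_s\|_{L^1\to L^2}\le Cs^{-d/4}$, with $C$ independent of $b$.

The adjoint of $P_s$ is the semigroup with drift $-b$, so also $\|P_s\|_{L^2\to L^\infty}\le Cs^{-d/4}$. By the Markov property, the left side of (B.3) equals $P_sU(z)$. This proves (B.3).

*Step 4: Removing $f_0$.* Apply (B.3) on the time interval $[1,t]$. Take $f_0\le 1$ equal to $1$ on the ball of radius $Lt$ about $z$ and supported in the ball of radius $2Lt$. Since $A(1)$ and $\|J(1)^{-1}\|$ are bounded, the event $\{|Z(t)-z|\le Lt\}$ contributes at most $C(Lt)^{d/2}e^{\mu t}$ to (B.4).

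The complementary event contributes at most $e^{t\sup w}\,\mathbb P(|Z(t)-z|>Lt)$. This is bounded for a large fixed $L$, because $b$ is bounded and $W$ has Gaussian tails. ∎

## Appendix C. Omitted proofs from Section 4

Assumption 1 is in force until the end of the proof of Theorem 1.

**C.1. An ordinal potential for every flag.** Let $\mathrm{Fix}_\omega\subset\mathbb F$ be the closed set of flags whose subspaces are all invariant under $S_\omega$.

**Lemma C.1.** *Fix a flag $F$. Consider the directed graph on chambers with an arc $K_\omega^-\to K_\omega^+$ for each wall $\omega$ such that $F\in\mathrm{Fix}_\omega$. This graph has no directed cycle.*

*Proof.* Suppose there is a cycle, and let $\Omega$ be its set of walls. In a basis adapted to $F$, the matrices $S_\omega$, $\omega\in\Omega$, are upper triangular and nilpotent, hence strictly upper triangular. Any product of $d$ of them is zero.

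We claim that some $\omega\in\Omega$ satisfies $\langle n_\omega,\Delta_{\omega'}\rangle=0$ for all $\omega'\in\Omega$. If not, we can successively choose $\omega_0,\dots,\omega_d\in\Omega$ with $\langle n_{\omega_k},\Delta_{\omega_{k+1}}\rangle\ne0$ for $0\le k<d$. Then
$$S_{\omega_1}\cdots S_{\omega_d}=\Big(\prod_{k=1}^{d-1}\langle n_{\omega_k},\Delta_{\omega_{k+1}}\rangle\Big)\,\Delta_{\omega_1}n_{\omega_d}^\top\ne0,$$
which is impossible.

For this $\omega$, we have $\langle n_\omega,b_K\rangle=\lambda_\omega$ in every chamber $K$ of the cycle. The cycle crosses the hyperplane $n_\omega^\perp$ in the direction $n_\omega$. It must cross back through a wall $\omega'$ with $n_{\omega'}=-n_\omega$. But then $\lambda_{\omega'}=-\lambda_\omega<0$, a contradiction. ∎

**Lemma C.2.** *There are smooth functions $\psi_K$ and $G_\omega$ on $\mathbb F$ such that, for every wall $\omega$,*
$$\lambda_\omega\big(\psi_{K_\omega^+}-\psi_{K_\omega^-}\big)+\xi_{S_\omega}G_\omega\ge1\qquad\text{on }\mathbb F. \tag{C.1}$$

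*Proof.* Fix a flag $F_0$. As for games without improvement cycles [17], Lemma C.1 yields numbers $\psi_K$ such that $\lambda_\omega(\psi_{K^+_\omega}-\psi_{K^-_\omega})\ge2$ whenever $F_0\in\mathrm{Fix}_\omega$. There are finitely many sets $\mathrm{Fix}_\omega$ and they are closed, so the same numbers work for all flags near $F_0$. A partition of unity gives smooth functions $\psi_K$ with
$$R_\omega:=\lambda_\omega\big(\psi_{K^+_\omega}-\psi_{K^-_\omega}\big)\ge2\qquad\text{on }\mathrm{Fix}_\omega.$$

Now fix $\omega$ and write $F^s=e^{sS_\omega}F=(\mathrm{Id}+sS_\omega)F$. The Plücker coordinates of $F^s$ are polynomials in $s$, so $F^s$ converges as $s\to\infty$. The limit is fixed by the flow, so it lies in $\mathrm{Fix}_\omega$. By dominated convergence, $R_\omega$ has mean at least $2$ under every invariant probability measure of this flow.

It follows that, for some $L$, we have $\frac1L\int_0^LR_\omega(F^s)\,ds\ge1$ for all $F$. Otherwise a limit of uniform measures on longer and longer orbit segments would be invariant and have mean at most $1$. Put
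$$G_\omega(F)=\int_0^L(1-s/L)\,R_\omega(F^s)\,ds.$$
Integration by parts gives $\xi_{S_\omega}G_\omega(F)=-R_\omega(F)+\frac1L\int_0^LR_\omega(F^s)\,ds$, which proves (C.1). ∎

**C.2. From single walls to the whole space.** The next lemma shows that only the integral across each wall matters. In particular, the regions where several walls meet need no separate analysis.

**Lemma C.3.** *Let $r$ be continuous on $\mathcal Z\times\mathbb F$ with $|r|\le Cw$. Suppose that at every wall $r$ has a profile $r_\omega(s,F)$ with $\int_{\mathbb R}r_\omega(s,F)\,ds\ge1$ for all $F$. Then there are $c_1,C_1>0$ such that*
$$\int r(\cdot,F)f^2\ge c_1\int wf^2-C_1\int|\nabla f|^2\qquad\text{for all }F\in\mathbb F,\ f\in H^1(\mathcal Z).$$

*Proof.* By density, take $f\in C_c^\infty$. For $n\in\mathcal P$, write $z=z'+sn/2$ with $z'\in n^\perp$ and $s=\langle n,z\rangle$, and normalize $dz'$ so that $dz=dz'\,ds$. Set
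$$T=\sum_{n\in\mathcal P}\int_{n^\perp}f^2\,dz',\qquad D=\int|\nabla f|^2.$$
We use two standard inequalities on the line, the first being Hardy's:
$$\int_{\mathbb R}\frac{(f(s)-f(0))^2}{s^2}\,ds\le4\|f'\|_2^2,\qquad\sup f^2\le\|f\|_2\|f'\|_2. \tag{C.2}$$
We will choose $L\ge1$ large, then $M\ge2L$ large, then $\eta>0$ small. The symbol $C'$ denotes constants that may depend on these three parameters, while $C$ does not.

*Step 1: Tails.* Let $w_L(z)$ be the sum of those terms of $w(z)$ with $|\langle n,z\rangle|>L$. Apply $f(s)^2\le2f(0)^2+2(f(s)-f(0))^2$ and Hardy's inequality on lines parallel to $n$. This gives
$$\int wf^2\le C(T+D),\qquad\int w_Lf^2\le CT/L+CD. \tag{C.3}$$

*Step 2: Corners.* Let $\mathcal C$ be the set where $|\langle n,z\rangle|\le2M$ for at least two vectors $n\in\mathcal P$. For distinct $n,n'$, pick $u\in n^\perp$ with $\langle n',u\rangle=1$. Apply the second inequality of (C.2) on lines parallel to $u$, and then Cauchy–Schwarz:
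$$\int_{|\langle n,z\rangle|\le2M,\ |\langle n',z\rangle|\le2M}f^2\le CM\Big(\int_{|\langle n,z\rangle|\le2M}f^2\Big)^{1/2}D^{1/2}\le CM^2(T+D)^{1/2}D^{1/2}.$$
The last step uses (C.3). Consequently,
$$\int_{\mathcal C}f^2\le\eta T+C'D. \tag{C.4}$$

Let $T_M$ be the part of $T$ that comes from points of depth at most $M$. For such a point $z'\in n^\perp$, the segment $z'+[0,1]\,n/2$ lies in $\mathcal C$. Since $f(0)^2\le2\int_0^1(f^2+f'^2)$, we obtain
$$T_M\le C\eta T+C'D. \tag{C.5}$$

*Step 3: Outside the tubes.* Define
$$U_\omega=\{z'+sn_\omega/2:\ z'\in\omega\text{ has depth}>M,\ |s|\le L\}.$$
On $U_\omega$, every $n\neq\pm n_\omega$ satisfies $|\langle n,z\rangle|>M-L/2>L$. The tubes are therefore disjoint. A point outside all tubes with some $|\langle n,z\rangle|\le L$ belongs to $\mathcal C$.

Hence $|r|\le Cw_L+C\mathbf 1_{\mathcal C}$ outside the tubes. By (C.3) and (C.4), this region contributes at least $-C(1/L+\eta)T-C'D$ to $\int rf^2$.

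*Step 4: Inside the tubes.* The bound on $r$ implies $|r_\omega(s,F)|\le C/(1+s^2)$. Choose $M$ so that $|r-r_\omega|\le L^{-2}$ on each $U_\omega$. On every segment across a tube, we then have $\int_{-L}^Lr\,ds\ge1-C/L$. On the same segment,
$$|f(s)^2-f(0)^2|\le\eta f(0)^2+(1+\eta^{-1})L\int_{-L}^Lf'^2.$$
The tubes thus contribute at least $(1-C/L-CL\eta)(T-T_M)-C'D$.

Add the two contributions and use (C.5). For $L$ large and $\eta$ small, we get $\int rf^2\ge T/2-C'D$. The first bound of (C.3) completes the proof. ∎

**C.3. Proof of Theorem 1.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and satisfies $\chi(s)+\chi(-s)=1$. For a chamber $K$, let $\chi_K(z)=\prod_{n\in\mathcal P}\chi(\pm\langle n,z\rangle)$, where each sign is that of $\langle n,\cdot\rangle$ on $K$. With $\psi_K$ from Lemma C.2, define
$$\Psi(z,F)=\sum_K\chi_K(z)\,\psi_K(F)+\sum_\omega\chi_{K_\omega^+}(z)\,\chi_{K_\omega^-}(z)\,\zeta_\omega(F),$$
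where the smooth functions $\zeta_\omega$ are chosen next.

Near points of large depth in a wall $\omega$, and with $s=\langle n_\omega,z\rangle$, the function $\Psi$ equals
$$\Psi_\omega(s,F)=\chi(s)\,\psi_{K_\omega^+}(F)+\chi(-s)\,\psi_{K_\omega^-}(F)+\chi(s)\chi(-s)\,\zeta_\omega(F).$$
Since $\int\pi_\omega'(s)\chi(s)\chi(-s)\,ds>0$, we can choose $\zeta_\omega$ so that
$$\int_{\mathbb R}\pi_\omega'(s)\,\Psi_\omega(s,F)\,ds=G_\omega(F).$$

Let $r=\mathcal D\Psi$. The $z$-derivatives of $\Psi$ are bounded, and they vanish unless some $|\langle n,z\rangle|\le1$. Together with $\|\nabla b\|\le Cw$, this gives $|r|\le Cw$. By Lemma A.2, the profile of $r$ at $\omega$ is
$$r_\omega=\lambda_\omega\,\partial_s\Psi_\omega+\pi_\omega'(s)\,\xi_{S_\omega}\Psi_\omega-\tfrac12\langle n_\omega,an_\omega\rangle\,\partial_s^2\Psi_\omega.$$
The last term integrates to zero, so $\int r_\omega\,ds$ is exactly the left side of (C.1). Lemma C.3 therefore applies to $r$.

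Take $\Phi=\eta\Psi$, with $\eta>0$ so small that $|\Phi|\le1/2$ and $\eta C_1\le\lambda_{\min}(a)/2$. Then (B.2) holds with $\kappa=\min(1,\eta c_1/3)$ and $\mu=0$. By (B.4),
$$\mathbb E\big[e^{\kappa A(t)}\|J(t)\|^{-p}\big]\le Ct^{d/2}\qquad(t\ge1). \tag{C.6}$$

By Markov's inequality, the event $\kappa A(t)-p\log\|J(t)\|\ge(d/2+2)\log t$ has probability at most $Ct^{-2}$. Apply Borel–Cantelli at integer times. Both $A$ and $\log\|J\|$ are Lipschitz in $t$, so with $c_0=\kappa/p$ we have, almost surely,
$$\log\|J(t)\|\ge c_0A(t)-C\log t\qquad\text{for all large }t. \tag{C.7}$$
The theorem follows from (C.6), (C.7) and (A.3). ∎

**C.4. Proof of Proposition 2.** The second inequality of (C.2) gives $\int wf^2\le C\|f\|_2\|\nabla f\|_2$. Hence, in any game and for any $\kappa\in(0,1]$,
$$\text{(B.2) holds with }\Phi=0\text{ and }\mu=C\kappa^2. \tag{C.8}$$
Thus $\mathbb Ee^{\kappa A(t)}\le Ct^{d/2}e^{C\kappa^2t}$. Take $\kappa=\sqrt{\log t/t}$, and apply Markov's inequality and Borel–Cantelli at integer times. Almost surely, $A(t)\le C\sqrt{t\log t}$ for all large $t$. Now use (A.3). ∎

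## Appendix D. Omitted proofs from Section 5

**D.1. The size of $A(t)$.** Let $q$ be the profile in (1) or the unique equilibrium, as appropriate.

**Lemma D.1.** *Suppose the game is harmonic, or two-player zero-sum with a unique equilibrium that is not pure. Then, for $t\ge1$ and $x\ge0$,*
$$\mathbb P(A(t)\le x)\le C(1+x)/\sqrt t,\qquad\mathbb EA(t)\le C\sqrt t.$$

*Proof.* *Step 1: The lower tail.* We use the energy of [6],
$$H(y)=\sum_im_i\,[h_i(q_i)+h_i^*(y_i)-\langle y_i,q_i\rangle]\ge0.$$
The left side of (1) is nonpositive, so Itô's formula and Lemma A.1 give
$$0\le H(Y(s))\le C+CA(s)+M(s),\qquad M(s)=\sum_im_i\int_0^s\langle X_i-q_i,(\sigma\,dW)_i\rangle. \tag{D.1}$$

Since $q$ is not pure, some player has two actions in its support. Their score difference is bounded when $Q(z)$ is near $q$. Hence $|Q(z)-q|^2+w(z)\ge c$ everywhere, and so $\langle M\rangle_t+A(t)\ge2c't$ for some $c'>0$.

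Write $-M(s)=B(\langle M\rangle_s)$ for a Brownian motion $B$, on an enlarged probability space if necessary. If $A(t)\le x<c't$, then $\langle M\rangle_t\ge c't$, and (D.1) forces $\max_{u\le c't}B(u)\le C(1+x)$. By the reflection principle, this has probability at most $C(1+x)/\sqrt t$. For $x\ge c't$ the bound is trivial.

*Step 2: The spread of the scores.* We claim that, for some $b^*\in\mathcal Z$ and all $t\ge1$,
$$\mathbb E|Z(t)-tb^*|\le C\big(\sqrt t+\mathbb EA(t)\big). \tag{D.2}$$
In a harmonic game, $q$ is fully mixed, so $H(y)\ge c|\Pi y|-C$. Then (D.1) gives (D.2) with $b^*=0$.

In the zero-sum case, $v$ is linear. The function $\sum_i\max_\alpha v_{i\alpha}(x)$ is convex, piecewise affine and nonnegative on the polytope $\mathcal X$, and it vanishes only at $q$. It is therefore at least $c|x-q|$. Apply this to $\bar X=t^{-1}\int_0^tX$. Since $u_1+u_2=0$,
$$ct\,|\bar X-q|\le\mathrm{Reg}(t)+\int_0^t\langle X,\sigma\,dW\rangle+C|W(t)|. \tag{D.3}$$
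Also $Z(t)=z+t\,\Pi v(\bar X)+\Pi\sigma W(t)$. Proposition 1 and (A.3) now give (D.2) with $b^*=\Pi v(q)$.

*Step 3: The mean.* Use (C.8) and (B.3), without the factor involving $J$, taking $s=t$, $\kappa=t^{-1/2}$ and
$$f_0(y)=\big(1+|y-2tb^*|/\sqrt t\big)^{-d}.$$
Since $\|f_0\|_2=Ct^{d/4}$, the right side of (B.3) is bounded. Two applications of Jensen's inequality give
$$\frac{\mathbb E[A(2t)-A(t)]}{\sqrt t}\le C+d\log\Big(1+\frac{\mathbb E|Z(2t)-2tb^*|}{\sqrt t}\Big).$$
Put $\rho_k=2^{-k/2}\,\mathbb EA(2^k)$. By (D.2),
$$\sqrt2\,\rho_{k+1}-\rho_k\le C+d\log(1+\rho_{k+1}).$$
Whenever $\rho_{k+1}\ge\rho_k$, this bounds $\rho_{k+1}$ by a constant. So $(\rho_k)$ is bounded, and the claim follows because $A$ is increasing. ∎

**D.2. Proof of Theorem 2.** The upper bounds follow from (A.3), Lemma D.1, Markov's inequality and Proposition 2.

For the lower bound in part 1, Lemma D.1 gives $\mathbb EA(t)\ge c\sqrt t$ for large $t$. Jensen's inequality in (C.6) gives $\mathbb E\log\|J(t)\|\ge c_0\,\mathbb EA(t)-C\log t$ for large $t$.

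The lower tail in part 2 follows from Lemma D.1 and (C.7).

For part 3, Lemma D.1 and Borel–Cantelli show that $A(2^k)\ge2^{k/2}k^{-3/2}$ for all large $k$, almost surely. Since $A$ is increasing, (C.7) gives the claim.

Finally, suppose the unique equilibrium $q$ of a tie-free zero-sum game is pure, and hence strict. Inequality (D.3) still holds, and its right side is $o(t)$ almost surely by Section C.4. Thus $Z(t)/t\to\Pi v(q)$, and each action of player $i$ other than $q_i$ eventually trails $q_i$ by at least $ct$. By (A.1) and (A.2), $\|\nabla b(Z(t))\|=O(t^{-2})$, so $J$ is bounded. ∎

**D.3. Errors of finite size.** The next lemma is a simple form of Yomdin's principle [22] that a smooth flow can create little stretching inside a thin tube around one orbit.

**Lemma D.2.** *Suppose Assumption 2 holds. For every $\eta>0$ there are $\delta_0\in(0,1]$ and $C_\eta$ such that, if $\varepsilon<\delta\le\delta_0$, then*
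$$\|J(t)\|\le C_\eta\,\varepsilon^{-1}e^{\eta A(t)}\qquad\text{for all finite }t\le\tau_\varepsilon.$$

*Proof.* Fix a unit vector $e\in\mathcal Z$, and set
$$\gamma_t(u)=\delta^{-1}\big(Z^{z+\varepsilon ue}(t)-Z^z(t)\big),\qquad u\in[-1,1].$$
For $t\le\tau_\varepsilon$ we have $|\gamma_t|\le1$. The noise cancels, so $\partial_t\gamma=\delta^{-1}[b(Z+\delta\gamma)-b(Z)]$.

Fix $k\ge2$ and let $V(t)=1+\sup_u|\partial_u^k\gamma_t|$, so that $V(0)=1$. For a function bounded by $1$ on $[-1,1]$, the Landau–Kolmogorov interpolation inequality states that
$$\sup_u|\partial_u^j\gamma_t|\le C_kV(t)^{j/k}\qquad(1\le j\le k). \tag{D.4}$$

By the chain rule, $\partial_t\partial_u^k\gamma$ equals $\nabla b(Z+\delta\gamma)\,\partial_u^k\gamma$ plus finitely many terms of the form
$$\delta^{l-1}\,\nabla^lb(Z+\delta\gamma)\big(\partial_u^{j_1}\gamma,\dots,\partial_u^{j_l}\gamma\big),\qquad l\ge2,\quad j_1+\dots+j_l=k.$$
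Lemma A.1 and (D.4) give
$$|\partial_t\partial_u^k\gamma|\le(C_*+C_k'\delta)\,w(Z(t))\,V(t),$$
where $C_*$ does not depend on $k$.

If $C_k'\delta\le C_*$, Grönwall's lemma yields $V(t)\le e^{2C_*A(t)}$. Then (D.4) with $j=1$ gives
$$\varepsilon\delta^{-1}|J(t)e|=|\partial_u\gamma_t(0)|\le C_k\,e^{2C_*A(t)/k}.$$
It remains to choose $k\ge2C_*/\eta$. ∎

**D.4. Proof of Theorem 3.** Take $\eta=c_0/2$ in Lemma D.2, fix $\delta\le\delta_0$, and let $\ell=\log(1/\varepsilon)$.

Up to time $\tau_\varepsilon$, Lemma A.1 and Grönwall's lemma give $|Z^{z'}(t)-Z^z(t)|\le\varepsilon e^{CA(t)}$ whenever $|z'-z|\le\varepsilon$. For small $\varepsilon$, the event $\tau_\varepsilon\le\ell^2/R$ therefore implies $A(\ell^2/R)\ge c\ell$. By Lemma D.1 and Markov's inequality, it has probability at most $C/\sqrt R$.

Now let $t=R\ell^2$. The inequality in (C.7) holds at time $t$ with probability $1-o(1)$ as $\varepsilon\to0$. If it holds and $\tau_\varepsilon\ge t$, then Lemma D.2 gives
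$$c_0A(t)-C\log t\le\log\|J(t)\|\le C+\ell+\tfrac12c_0A(t).$$
For small $\varepsilon$, this forces $A(t)\le4\ell/c_0$. By Lemma D.1, that event has probability at most $C/\sqrt R$. ∎

## References

[1] J. P. Bailey, S. G. Nagarajan, G. Piliouras. Stochastic multiplicative weights updates in zero-sum games. arXiv:2110.02134, 2021.

[2] P. H. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields* 81, 1989.

[3] P. H. Baxendale, L. Goukasian. Lyapunov exponents for small random perturbations of Hamiltonian systems. *Ann. Probab.* 30, 2002.

[4] J. Bedrossian, A. Blumenthal, S. Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. *Invent. Math.* 227, 2022.

[5] M. Bravo, P. Mertikopoulos. On the robustness of learning in games with stochastically perturbed payoff observations. *Games Econom. Behav.* 103, 2017.

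[6] P.-L. Cauvin, D. Legacci, P. Mertikopoulos. The impact of uncertainty on regularized learning in games. arXiv:2506.13286, 2025.

[7] Y. K. Cheung, G. Piliouras. Vortices instead of equilibria in minmax optimization: Chaos and butterfly effects of online learning in zero-sum games. *COLT*, 2019.

[8] M. Engel, G. Piliouras. A stochastic variant of replicator dynamics in zero-sum games and its invariant measures. arXiv:2302.06969, 2023.

[9] L. Flokas, E.-V. Vlatakis-Gkaragkounis, T. Lianeas, P. Mertikopoulos, G. Piliouras. No-regret learning and mixed Nash equilibria: They do not mix. *NeurIPS*, 2020.

[10] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.

[11] P. Gaspard, X.-J. Wang. Sporadicity: Between periodic and chaotic dynamical behaviors. *Proc. Natl. Acad. Sci. USA* 85, 1988.

[12] I. Goldsheid. Exponential growth of products of non-stationary Markov-dependent matrices. *Int. Math. Res. Not.*, 2022.

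[13] A. Gorodetski, V. Kleptsyn. Non-stationary version of Furstenberg theorem on random matrix products. arXiv preprint, 2022.

[14] D. Legacci, P. Mertikopoulos, C. Papadimitriou, G. Piliouras, B. Pradelski. No-regret learning in harmonic games: Extrapolation in the face of conflicting interests. *NeurIPS*, 2024.

[15] K. Lotidis, P. Mertikopoulos, N. Bambos, J. Blanchet. Multi-agent learning under uncertainty: Recurrence vs. concentration. arXiv:2512.08132, 2025.

[16] P. Mertikopoulos, A. L. Moustakas. The emergence of rational behavior in the presence of stochastic perturbations. *Ann. Appl. Probab.* 20, 2010.

[17] D. Monderer, L. S. Shapley. Potential games. *Games Econom. Behav.* 14, 1996.

[18] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[19] Y. Sato, E. Akiyama, J. D. Farmer. Chaos in learning a simple two-person game. *Proc. Natl. Acad. Sci. USA* 99, 2002.

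[20] C. Villani. Hypocoercivity. *Mem. Amer. Math. Soc.* 202, 2009.

[21] A. D. Virtser. On products of random matrices and operators. *Theory Probab. Appl.* 24, 1979.

[22] Y. Yomdin. Volume growth and entropy. *Israel J. Math.* 57, 1987.
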